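\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clamp}{clamp}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}

\title{Optimal Round-Clamp Transformers for Whole Layers\\ of Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formal bounds on the quantization error of a neural network rest on relaxations of rounding and clamping. Debbas, Goubault and Putot gave a round-clamp transformer that is sound, affine-strip optimal and convex-hull optimal for one neuron on an interval. We extend all three guarantees to any number of round-clamp and ReLU neurons related by a zone, that is, by bounds on variables and on their pairwise differences. The transformer treats ties-to-even rounding exactly, and its running time is polynomial in both the number of variables and the bit-width. On a layer of $n$ neurons, its bounds can be $n$ times tighter than those of every single-neuron relaxation, and $n/k$ times tighter than those of all $k$-neuron hulls combined. Unless $\mathrm P=\mathrm{NP}$, the result extends neither to sums nor to scaled differences of variables. For general zonotopes, we prove that improving the single-neuron bound by any fixed percentage is NP-hard, even when the true range is $n^{1-\gamma}$ times narrower, for any fixed $\gamma>0$.
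\end{abstract}

\section{Introduction}

Quantization makes a neural network cheaper to run, at the price of changing its outputs. In a safety-critical setting, this change must be bounded over a whole input region. Differential reachability analysis~\cite{ZSS} and the zonotopic analysis of Debbas, Goubault and Putot~\cite{DGP} compute such bounds by relaxing each activation. The main theorem of~\cite{DGP} gives the narrowest affine strip and the convex hull of the round-clamp function on an interval. This optimality concerns one neuron. The rounding errors of different neurons receive independent noise symbols, so their cancellations are lost.

Two lines of work go beyond univariate hulls. The first convexifies one neuron together with a box of inputs. It covers the ReLU~\cite{And,Tja}, S-shaped activations~\cite{CM}, and staircase activations~\cite{AH}, where separation takes time linear in the number of steps. The second relaxes several neurons jointly~\cite{kReLU,PRIMA,SK}. Its exact hulls are built by enumerating activation patterns, which limits them to small groups. With $Q$-bit activations, $k$ neurons have up to $2^{Qk}$ patterns.

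We show that no enumeration is needed when the neurons are related by a zone~\cite{Mine}. The closest use of zones is by Goubault et al.~\cite{Trop}, who represent ReLU layers by tropical polyhedra and extract bounds on differences. Their analysis does not cover rounding or compute classical convex hulls.

Our tools come from lattice programming~\cite{Topkis} and discrete convex analysis~\cite{Murota}. Under difference constraints, separable convex costs can be minimized in polynomial time, and arbitrary separable costs in time polynomial in the range of the variables~\cite{HN,AHO}. Conforti et al.~\cite{CDEW} describe mixed-integer hulls of difference systems by formulations whose size depends on the number of fractional parts that occur. In our setting the costs are not convex, and both the range and the number of fractional parts can be exponential. We combine a standard proximity argument~\cite{Murota,AHO} with submodular minimization over indicator variables, an approach also used in~\cite{HGP}. What makes this possible is an exact submodular encoding of round-clamp with a constant number of variables per neuron.

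\textbf{Contributions.} We obtain (1) a polynomial-time transformer for arbitrarily many neurons on a zone, which is sound, convex-hull optimal and affine-strip optimal (Theorem~\ref{thm:main}); (2) quantization error bounds that are never looser than those of~\cite{DGP} and can improve on all $k$-neuron hulls by a factor $n/k$ (Corollary~\ref{cor:error}, Theorem~\ref{thm:gap}); and (3) limits for larger domains, including the worst-case optimality of the transformer of~\cite{DGP} among all polynomial-time analyses of general zonotopes (Theorems~\ref{thm:domains} and~\ref{thm:zono}). The proofs are in Appendices~\ref{app:form}--\ref{app:zono}.

\section{Background}

\subsection{Neural Network Quantization}

\textbf{Activations.} A hidden neuron of the original network applies $\mathrm{ReLU}(x)=x_+=\max(x,0)$. A hidden neuron of the quantized network applies
\[
f(x)=\clamp(\lfloor x\rceil,0,C),
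\]
where $\lfloor\cdot\rceil$ rounds to the nearest integer with ties to even. The ceiling $C$ is a positive integer, equal to $2^Q-1$ for $Q$-bit activations.

\textbf{Cost model.} All data are rational and written in binary. Polynomial time therefore means polynomial in $Q$, rather than in $C$. Arithmetic operations are $+,-,\times,/$, comparison and integer part.

\subsection{Abstract Interpretation}

\textbf{Zonotopes.} A zonotope is the image of $[-1,1]^d$ under an affine map $\epsilon\mapsto M\epsilon+v$. A constrained zonotope also imposes linear inequalities on the noise symbols $\epsilon$.

\textbf{Zones.} With the convention $z_0=0$, a zone is a set
\[
X=\{z\in\R^m: z_a-z_b\le c_{ab}\ \text{ for } 0\le a,b\le m\},
\]
where $c_{ab}\in\Q\cup\{+\infty\}$ and all $c_{a0},c_{0a}$ are finite. The smallest zone containing a constrained zonotope is found by $m(m+1)$ linear programs.

\textbf{Graphs and hulls.} Consider $n$ neurons whose activations $f_i$ are ReLUs or round-clamp functions with ceilings $C_i$. Write $z=(x,y,t)\in\R^m$, where $x\in\R^n$ holds the pre-activations, $y\in\R^n$ the outputs, and $t$ any auxiliary variables. Define
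\[
G(X)=\{z\in X: y_i=f_i(x_i)\text{ for all }i\},\qquad H(X)=\conv\overline{G(X)}.
\]
A relaxation is \emph{sound} if it contains $G(X)$. It is \emph{convex-hull optimal} if it equals $H(X)$, the smallest closed convex sound relaxation.

\section{Abstract Transformers for Quantized Layers}

Our transformer returns $H(X)$ through procedures that optimize over it and generate its inequalities. The neurons may come from different layers or different networks, and the zone may constrain outputs as well as pre-activations. The construction has three ingredients.

\textbf{Rounding.} Two even integers per neuron express ties-to-even rounding by difference constraints. Once the clamping behavior is fixed, their optimal values lie within $O(m)$ of the solution of a linear program. Only $O(m)$ steps of each staircase then need to be examined.

\textbf{Clamping.} Two bits per neuron select the clamping behavior. We penalize violations in such a way that the optimal value is a submodular function of these bits. The best of the $4^n$ choices can thus be found in polynomial time.

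\textbf{Ties.} Closing each neuron's graph separately would lose precision: if $x_1=x_2=\frac12$, it would allow $y_1\ne y_2$. We instead optimize on a sufficiently fine grid and recover the exact optimum over $\overline{G(X)}$.

\begin{theorem}[Soundness and optimal tightness for whole layers]\label{thm:main}
Let $X\subseteq\R^m$ be a zone on any number of round-clamp and ReLU neurons. Then $H(X)$ is a polytope, and its emptiness is decidable in polynomial time. If it is nonempty, the following hold.
\begin{enumerate}
\item \textbf{Exact bounds.} For every $w\in\Q^m$, a minimizer of $w^\top z$ over $H(X)$ can be computed with a number of arithmetic operations polynomial in $m$ alone, on numbers of polynomial length.
\item \textbf{Convex-hull optimality.} For every $z\in\Q^m$, one can in polynomial time either confirm that $z\in H(X)$ or return a linear inequality valid on $G(X)$ and violated by $z$.
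\item \textbf{Affine-strip optimality.} For every $c\in\Q^n$, one can compute in polynomial time a vector $\lambda$ and scalars $\mu,e$ such that
\[
\bigl|c^\top y-\lambda^\top(x,t)-\mu\bigr|\le e\quad\text{on }G(X),
\]
with $e$ as small as possible.
\end{enumerate}
The same statements hold for the fixed-point graph $G_D(X)=G(X)\cap(D^{-1}\Z)^m$ and its convex hull, for any positive integer $D$ given in binary.
\end{theorem}

For one round-clamp neuron with $l\le x\le u$, items 2 and 3 give the polygon and the strip width of~\cite[Theorem~1]{DGP}. For a layer, $c$ can be a row of the next weight matrix. Item 3 then represents the next pre-activation with a single fresh noise symbol of least magnitude.

The theorem also covers the hull of one neuron over a box of inputs. If $x=v+\sum_{j\le d}M_j\epsilon_j$ with all $M_j\neq0$, use the coordinates $t_j=\sum_{i\le j}M_i\epsilon_i$. The constraints become $|t_j-t_{j-1}|\le|M_j|$ and $x-t_d=v$, which define a zone.

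\section{Quantization Error Representation}

\textbf{Setup.} Let $z$ collect the inputs, pre-activations, activations and outputs of the original and quantized networks, in common units. Let $K$ be a constrained zonotope containing the value of $z$ for every input in the region under study. One choice is the complete formulation of~\cite{DGP}. We may add any valid linear constraints, such as a bound on the difference between an input and its quantization. Let $X$ be the smallest zone containing $K$.

\begin{corollary}\label{cor:error}
The minimum and maximum of an output error over $K\cap H(X)$ are sound bounds on the quantization error, at least as tight as those over $K$. They can be computed in polynomial time, together with polynomially many sound linear constraints whose addition to $K$ yields the same bounds.
\end{corollary}

\textbf{Remark.} The hull couples the two networks. For example, suppose that $X$ implies $|\widehat x-x|\le\Delta$ and $x\le C$ for a ReLU neuron and its quantized copy. Since clamping is $1$-Lipschitz, $H(X)$ satisfies $|\widehat y-y|\le\Delta+\frac12$, however wide the individual ranges are.

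\section{Precision vs Cost}

\subsection{Comparison with $k$-Neuron Relaxations}

Let $H_k(X)$ consist of the points of $X$ whose projection on $(x_S,y_S,t)$ lies in the projection of $H(X)$, for every set $S$ of at most $k$ neurons. This relaxation imposes the exact hulls of all such groups simultaneously.

\begin{theorem}[Gain in precision]\label{thm:gap}
For every $n$ there is a layer of $n$ round-clamp neurons with $C=7$, whose input set is both a zone and a zonotope with one generator, with the following property. The quantization error $\sum_i(y_i-\mathrm{ReLU}(x_i))$ has range $[-\frac12,\frac12]$ on $H(X)$, whereas its range on $H_k(X)$ contains $[-\frac n{2k},\frac n{2k}]$ for every $1\le k\le n$.
\end{theorem}

In this example $t$ is the input of the layer. The case $k=1$ therefore applies both to the transformer of~\cite{DGP} and to single-neuron hulls that include the inputs~\cite{AH}.

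\subsection{Larger Relational Domains}

A \emph{scaled zone} is a polytope each of whose defining inequalities has at most one positive and at most one negative coefficient. Given a polytope $P$ of pre-activations, the \emph{exact bound problem} asks for the infimum of a linear function of $(x,y)$ subject to $x\in P$ and $y_i=f_i(x_i)$.

\begin{theorem}[Beyond zones]\label{thm:domains}
The exact bound problem is:
\begin{enumerate}
\item solvable on scaled zones in time polynomial in the input length and the largest ceiling;
\item NP-hard on scaled zones, and even on segments, when ceilings are written in binary;
\item NP-hard with $C=1$ on polytopes given by bounds and inequalities $a^\top(x_{i_1},\dots,x_{i_r})\le b$, for every fixed $a\in\Q^r$ with two nonzero entries of the same sign.
\end{enumerate}
\end{theorem}

Items 1 and 3 classify all fixed shapes of linear constraints at a fixed bit-width. In particular, item 3 covers octagons. Item 2 shows that the dependence on $Q$ in Theorem~\ref{thm:main} requires more than the lattice structure shared by zones and scaled zones.

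\subsection{General Zonotopes}

Consider $n$ round-clamp neurons with inputs $x=M\epsilon+v$, and a vector $c\in\{\pm1\}^n$. Let $W$ be the true width of the range of $c^\top y$. Let $W_0$ be the width obtained with the plain zonotope transformer of~\cite{DGP}. A \emph{sound analysis} is any deterministic algorithm that returns an interval containing this range.

\begin{theorem}[Optimality among polynomial-time analyses]\label{thm:zono}
Fix $\gamma\in(0,1)$ and $C\geq 1$, and assume $\mathrm P\ne\mathrm{NP}$. For every sound polynomial-time analysis, there are instances with arbitrarily large $n$ such that
\[
W_0\ge n/2,\qquad W\le n^{\gamma-1}W_0,
\]
and the analysis returns an interval of width at least $(1-\gamma)W_0$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Input domain}&\textbf{Cost of exact bounds}&\textbf{Reference}\\
\midrule
Interval, one neuron&closed form&\cite{DGP}\\
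Zone&polynomial in $m$ and $Q$&Theorem~\ref{thm:main}\\
Scaled zone&polynomial in $n$ and $2^Q$; NP-hard for variable $Q$&Theorem~\ref{thm:domains}\\
Octagon&NP-hard for $Q=1$&Theorem~\ref{thm:domains}\\
Zonotope&NP-hard within $n^{1-\gamma}$ for $Q=1$&Theorem~\ref{thm:zono}\\
\bottomrule
\end{tabular}
\caption{Cost of optimal round-clamp transformers.}
\end{table}

\section{Conclusion}

Strip and hull optimality of the round-clamp transformer extend from one neuron to arbitrarily many, in polynomial time, when their dependencies are expressed by a zone. The resulting constraints can refine any constrained zonotope. Our optimality is relative to the zone, and Theorem~\ref{thm:zono} shows that some such restriction is necessary unless $\mathrm P=\mathrm{NP}$.

The results are theoretical, and we report no experiments. The algorithm nests two submodular minimizations, so its polynomial has high degree. Faster separation routines, and the size of the gain on trained networks, remain to be studied.

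\appendix

\section{Abstract Round-Clamp on Zones: Complete Formulation}\label{app:form}

Fix a zone $X$, a positive integer $D$ and $w\in\Z^m$. We encode the minimization of $w^\top z$ over $G_D(X)$.

\paragraph{Rounding.} For each round-clamp neuron, introduce $p_i,q_i\in2\Z$ and a variable $r_i$. Dropping the index, impose
\begin{equation}\label{eq:round}
p\le x+\tfrac12<p+2,\qquad q-2<x-\tfrac12\le q,\qquad p\le r\le p+1,\qquad q-1\le r\le q.
\end{equation}
If $x\in[2j-\frac12,2j+\frac12]$ with $j\in\Z$, the unique solution is $p=q=r=2j$. If $x\in(2j+\frac12,2j+\frac32)$, it is $p=2j$, $q=2j+2$, $r=2j+1$. Hence \eqref{eq:round} expresses exactly $r=\lfloor x\rceil$.

For a ReLU neuron, impose $r_i=x_i$ instead, and let $C_i$ be the least positive integer not below the upper bound on $x_i$. For both kinds of neuron, it remains to enforce $y=\clamp(r,0,C)$.

\paragraph{Clamping.} For $0\le y\le C$ and $\sigma,\tau\in\{0,1\}$, define the nonnegative penalties
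\[
\Phi(\sigma,r,y)=\begin{cases}y,&\sigma=0,\\(y-r)_+,&\sigma=1,\end{cases}
\qquad
\Psi(\tau,r,y)=\begin{cases}(r-y)_+,&\tau=0,\\C-y,&\tau=1.\end{cases}
\]
Some $\sigma$ makes $\Phi$ vanish if and only if $y\le\max(r,0)$. Some $\tau$ makes $\Psi$ vanish if and only if $y\ge\min(r,C)$. For $0\le y\le C$, these two inequalities together are equivalent to $y=\clamp(r,0,C)$.

\paragraph{Objective.} Put $\xi=(z,r,p,q)\in\R^{m'}$, where $m'\le3m$, and set $\xi_0=0$. Put $s=(\sigma,\tau)\in\{0,1\}^{2n}$. Let
\[
R=3+\Bigl\lceil\max_{a,i}\{|c_{a0}|,|c_{0a}|,C_i\}\Bigr\rceil.
\]
Let $B$ be the box where $0\le y_i\le C_i$ and all other coordinates lie in $[-R,R]$. Let $\Lambda$ be the grid where $p_i,q_i\in2\Z$ and all other coordinates lie in $D^{-1}\Z$.

Consider the constraints of $X$, the constraints \eqref{eq:round}, and the ReLU equations $r_i=x_i$, each written as two inequalities. On $\Lambda$, each is equivalent to an inequality $\xi_a-\xi_b\le c$ with $c\in D^{-1}\Z$: replace a weak bound $c'$ by $\lfloor Dc'\rfloor/D$, and a strict bound by $(\lceil Dc'\rceil-1)/D$. Summing over these $O(m^2)$ inequalities, define
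\begin{align*}
\Pi(s,\xi)&=\sum_{(a,b,c)}(\xi_a-\xi_b-c)_++\sum_i\bigl(\Phi(\sigma_i,r_i,y_i)+\Psi(\tau_i,r_i,y_i)\bigr),\\
F(s,\xi)&=w^\top z+(2DR\|w\|_1+1)\,\Pi(s,\xi).
\end{align*}

\begin{lemma}[Exact encoding]\label{lem:enc}
Let $(s,\xi)$ minimize $F$ on $\{0,1\}^{2n}\times(B\cap\Lambda)$. If $\Pi(s,\xi)>0$, then $G_D(X)$ is empty. Otherwise, the component $z$ minimizes $w^\top z$ on $G_D(X)$.
\end{lemma}

\begin{proof}
By the equivalences above and the choice of $R$, the points with $\Pi=0$ project exactly onto $G_D(X)$. At these points, $F=w^\top z\le R\|w\|_1$. At all other points $\Pi\ge1/D$, so $F>R\|w\|_1$.
\end{proof}

\section{Soundness and Optimality of the Layer Transformer}\label{app:main}

\subsection*{Definitions}

Write $\wedge,\vee$ for coordinatewise minimum and maximum. A function $g$ on a product of subsets of $\R$ is \emph{submodular} if
\[
g(\xi\wedge\xi')+g(\xi\vee\xi')\le g(\xi)+g(\xi').
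\]
Functions of one coordinate, convex functions of $\xi_a-\xi_b$, and nonnegative combinations of submodular functions are submodular. Minimizing over some of the coordinates preserves submodularity~\cite{Topkis}, as one sees by applying the inequality to two minimizers. A \emph{ring family} is a family of subsets of a finite set that is closed under union and intersection.

We use three published results.
\begin{description}
\item[(SFM)] A submodular function on a ring family can be minimized in strongly polynomial time, given an evaluation oracle, the least and greatest members of the family, and the implications between its elements~\cite{GLS,Sch}. This includes products of finite chains, with cost polynomial in their total length.
\item[(LP)] Linear programs with a $\{0,\pm1\}$ constraint matrix can be solved in strongly polynomial time~\cite{Tardos}.
\item[(SEP)] Linear optimization and separation are polynomial-time equivalent for rational polytopes whose vertices, or polyhedra whose defining inequalities, have a known polynomial bound on their encoding length. An optimal dual solution using polynomially many valid inequalities can also be found in polynomial time~\cite[Sections~6.4--6.5]{GLS}.
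\end{description}

For $\xi\in\R^d$ and $\theta\in[0,1)$, put $\xi^\theta=\lfloor D\xi+\theta\mathbf1\rfloor/D$. We call the distinct values of $\xi^\theta$ the \emph{corners} of $\xi$. The \emph{region} of $\xi$ is the set of convex combinations of its corners with all weights positive. This is the region construction used for timed automata~\cite{AD}.

\begin{lemma}[Regions]\label{lem:region}
A point $\xi\in\R^d$ has at most $d+1$ corners, at mutual $\ell_\infty$ distance at most $1/D$, and belongs to its region. For $0\le a,b\le d$ and $c\in D^{-1}\Z$, the sign of $\xi_a-\xi_b-c$, in $\{-,0,+\}$, is constant on the region.
\end{lemma}

\begin{proof}
Write $D\xi=k+\varphi$ with $k\in\Z^d$ and $\varphi\in[0,1)^d$. Then $D\xi^\theta=k+\mathbf1_{S_\theta}$, where $S_\theta=\{a:\varphi_a\ge1-\theta\}$. These sets are nested and start from the empty set. Each occurs on an interval of positive length, and $\int_0^1\xi^\theta\,d\theta=\xi$. This gives the first sentence.

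At a point $\xi'$ of the region, $D\xi'_a-k_a$ is the total weight of the sets containing $a$, which is less than $1$. So $D\xi'$ and $D\xi$ have the same integer parts, the same vanishing fractional parts, and the same weak order of fractional parts. These data determine all the signs.
\end{proof}

\begin{lemma}[Submodularity]\label{lem:sub}
The function $F$ is submodular on $\{0,1\}^{2n}\times B$.
\end{lemma}

\begin{proof}
Only $\Phi$ and $\Psi$ need an argument. For a fixed bit, each is submodular in $(r,y)$. Their increments in the bit are
\[
\Phi(1,r,y)-\Phi(0,r,y)=-\min(r,y),\qquad \Psi(1,r,y)-\Psi(0,r,y)=C-\max(r,y),
\]
and both are nonincreasing. Let $g$ be either function and $\Delta$ its increment. For pairs $u,u'$ of the form $(r,y)$,
\begin{align*}
g(0,u\wedge u')+g(1,u\vee u')&=g(0,u\wedge u')+g(0,u\vee u')+\Delta(u\vee u')\\
&\le g(0,u)+g(0,u')+\Delta(u')=g(0,u)+g(1,u').\qedhere
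\end{align*}
\end{proof}

\begin{lemma}[Proximity]\label{lem:prox}
Fix $s$, and let $\xi^\circ$ minimize $F_s=F(s,\cdot)$ on $B$. Some minimizer $\xi^*$ of $F_s$ on $B\cap\Lambda$ satisfies $\|\xi^*-\xi^\circ\|_\infty\le2m'$.
\end{lemma}

\begin{proof}
Choose a minimizer $\xi^*$ closest to $\xi^\circ$ in $\ell_1$. Put $\delta=\xi^*-\xi^\circ$ and $\delta_0=0$. Suppose that $\max_a\delta_a>2m'$. The nonnegative values among $\delta_0,\dots,\delta_{m'}$ then have a gap larger than $2$. Let $S$ be the set of indices above this gap. Thus $0\notin S$, and $\delta_a-\delta_b>2$ whenever $a\in S$ and $b\notin S$.

Set $\xi'=\xi^*-2\cdot\mathbf1_S$ and $\xi''=\xi^\circ+2\cdot\mathbf1_S$. For every pair $(a,b)$, the differences $\xi'_a-\xi'_b$ and $\xi''_a-\xi''_b$ lie between $\xi^*_a-\xi^*_b$ and $\xi^\circ_a-\xi^\circ_b$, and have the same sum as these. Taking $b=0$ shows that $\xi',\xi''\in B$. Moreover, $\xi'\in\Lambda$. Since $F_s$ is a sum of convex functions of differences,
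\[
F_s(\xi')+F_s(\xi'')\le F_s(\xi^*)+F_s(\xi^\circ).
\]
As $F_s(\xi'')\ge F_s(\xi^\circ)$, the point $\xi'$ is a minimizer on $B\cap\Lambda$. It is closer to $\xi^\circ$, a contradiction. The case $\min_a\delta_a<-2m'$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clear denominators so that $w\in\Z^m$. Define $V(s)=\min_{\xi\in B\cap\Lambda}F(s,\xi)$.

\medskip\noindent\textbf{Step 1: Evaluate $V(s)$.}
Introducing one variable for each positive part turns the minimization of $F_s$ on $B$ into a linear program with a $\{0,\pm1\}$ matrix. By (LP), we obtain $\xi^\circ$. By Lemma~\ref{lem:prox}, we may restrict each $p_i$ and $q_i$ to a known chain of at most $2m'+1$ even integers.

For $\pi$ in the product of these chains, let $U(\pi)$ be the minimum of $F_s$ over the real points of $B$ with $(p,q)=\pi$. The function $U$ is submodular by Lemma~\ref{lem:sub}, and (LP) evaluates it.

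Let $\xi$ attain $U(\pi)$. Its corners lie in $B\cap\Lambda$ and still satisfy $(p,q)=\pi$. By Lemma~\ref{lem:region}, $F_s$ is affine on the closure of the region of $\xi$. Hence $U(\pi)$ is an average, with positive weights, of the values at the corners. None of these values is below $U(\pi)$, so every corner attains it. Consequently $V(s)=\min_\pi U(\pi)$, and (SFM) yields this value and a minimizer in $B\cap\Lambda$.

\medskip\noindent\textbf{Step 2: Optimize over $G_D(X)$.}
By Lemma~\ref{lem:sub}, $V$ is submodular on $\{0,1\}^{2n}$. Apply (SFM) with Step~1 as the oracle. Lemma~\ref{lem:enc} then gives a minimizer on $G_D(X)$, or shows that this set is empty. All matrices and ground sets have size polynomial in $m$. The number of operations is therefore polynomial in $m$ alone, and all numbers have length polynomial in the input length and $\log D$.

\medskip\noindent\textbf{Step 3: Optimize over $H(X)$.}
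Let $D$ be twice the product of the denominators of the finite $c_{ab}$. Membership in $G(X)$ is determined by the signs in Lemma~\ref{lem:region}. Indeed, a round-clamp equation only requires comparing $x_i$ with half-integers and $y_i$ with integers. A ReLU equation only requires the signs of $x_i$, $y_i$ and $y_i-x_i$.

The bounded set $G(X)$ is thus a finite union of regions. Let $\mathcal V\subseteq\overline{G(X)}\cap(D^{-1}\Z)^m$ be the set of their corners. Then $H(X)=\conv\mathcal V$, so $H(X)$ is a polytope whose vertices have polynomial encoding length.

Put $L=(m+1)(\|w\|_1+1)$. Suppose that $\mathcal V\neq\emptyset$, and let $v_0$ minimize $w^\top z$ on $\mathcal V$. Let $v_0,\dots,v_j$ be the corners of a region contained in $G(X)$. Since $j\le m<L$, the point
\[
z'=v_0+\frac1L\sum_{i=1}^j(v_i-v_0)
\]
lies in this region, and hence in $G_{DL}(X)$. It satisfies
\[
w^\top z'\le w^\top v_0+\frac{m\|w\|_1}{DL}<w^\top v_0+\frac1D.
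\]
In particular, $G(X)$ is empty if and only if $G_{DL}(X)$ is.

Use Step~2 to find a minimizer $z^*$ on $G_{DL}(X)$. Among its at most $m+1$ corners for the denominator $D$, choose $v$ minimizing $w^\top v$. Then $v\in\mathcal V$ and
\[
w^\top v_0\le w^\top v\le w^\top z^*<w^\top v_0+\tfrac1D.
\]
Both $w^\top v$ and $w^\top v_0$ are multiples of $1/D$, so they are equal. This proves item~1.

\medskip\noindent\textbf{Step 4: Separate, and compute the strip.}
Item~2 follows from item~1 and (SEP). The valid triples $(\lambda,\mu,e)$ form the polyhedron defined by
\[
-e\le c^\top y-\lambda^\top(x,t)-\mu\le e\qquad\text{for all }(x,y,t)\in\mathcal V.
\]
These inequalities have polynomial length. Two calls to Step~3 find a violated one, if there is any. The polyhedron is nonempty and satisfies $e\ge0$, so (SEP) finds a triple with least $e$. This proves item~3. For the fixed-point statements, replace $\mathcal V$ by $G_D(X)$ and Step~3 by Step~2.
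\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Every pair of executions gives a point of $K\cap G(X)\subseteq K\cap H(X)\subseteq K$. We can separate over $K$ by linear programming and over $H(X)$ by Theorem~\ref{thm:main}. Apply (SEP) to their intersection. The inequalities used by the two optimal dual solutions are the required constraints.
\end{proof}

\section{Precision and Cost on Relational Domains}\label{app:domains}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $X$ be given by $1\le t\le4$, $0\le y_i\le7$, and
\[
x_i=t+\tfrac12-\tfrac in\qquad(0\le i<n).
\]
No clamping occurs, and $\mathrm{ReLU}(x_i)=x_i$. Neuron $i$ jumps when $t\equiv i/n\pmod1$.

\medskip\noindent\textbf{Step 1: The exact range.}
Away from the jumps, Hermite's identity $\sum_{j=0}^{n-1}\lfloor t+j/n\rfloor=\lfloor nt\rfloor$ gives $\sum_iy_i=\lfloor nt\rfloor+1$. Since $\sum_ix_i=nt+\frac12$, the error is $\lfloor nt\rfloor-nt+\frac12$. At a jump, only one neuron is on a threshold, so the error is $\pm\frac12$. Its range on $H(X)$ is therefore $[-\frac12,\frac12]$.

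\medskip\noindent\textbf{Step 2: Two points of $H_k(X)$.}
Fix a nonempty set $S$ of at most $k$ neurons. Its jumps cut $\R/\Z$ into at most $k$ arcs, of lengths $g_j$. Let $T$ be uniform on $[2,3]$, and let $T^-$ and $T^+$ be the nearest jumps of $S$ below and above $T$. Both lie in $[1,4]$. By the Cauchy--Schwarz inequality,
\[
\mathbb E(T-T^-)=\mathbb E(T^+-T)=\tfrac12\sum_jg_j^2=:\beta\ge\frac1{2k}.
\]
The outputs $y_S$ are constant on $(T^-,T^+)$. So the points $(x_S(T^\pm),y_S(T),T^\pm)$ almost surely lie in the projection of $H(X)$. The rounding error has mean zero over a period, whence $\mathbb E\,y_i(T)=3-i/n$.

Taking expectations, the projection contains the points with $y_i=3-i/n$ for $i\in S$ and $t=\frac52\pm\beta$. By convexity, it contains those with $t=\frac52\pm\frac1{2k}$. These values do not depend on $S$, so they define two points of $H_k(X)$. The error at these points is $n(\frac52-t)=\mp\frac n{2k}$.
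\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domains}]
\textbf{Item 1.} We use a threshold encoding, as in~\cite{HN}. A scaled zone $P$ is closed under $\wedge$ and $\vee$. Consider the conditions $f_i(x_i)\ge j$, for $1\le j\le C_i$, on round-clamp neurons, and $x_i>0$ on ReLU neurons. Let $S(x)$ be the set of conditions that hold at $x$. Each is a weak or strict lower bound on one coordinate, so
\[
S(x\wedge x')=S(x)\cap S(x'),\qquad S(x\vee x')=S(x)\cup S(x').
\]
The sets $S(x)$ with $x\in P$ thus form a ring family. Linear programming decides which conditions always hold, which never hold, and which imply others.

The objective $\phi(x)$ is affine on each nonempty cell $\{x\in P:S(x)=S\}$. Its infimum $V(S)$ there is the value of the linear program obtained by making all inequalities weak. Since $\phi$ is separable, $\phi(x\wedge x')+\phi(x\vee x')=\phi(x)+\phi(x')$. Hence $V$ is submodular, and (SFM) applies.

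\medskip\noindent\textbf{Item 2.} We reduce from maximum independent set by Chinese remaindering, an idea from~\cite{SM}. Take a graph without isolated vertices, and assign a distinct prime $p_e$ of logarithmic length to each edge. Put $J=\prod_ep_e$ and $m_i=\prod_{e\ni i}p_e$. Choose $b_i\in[0,m_i)$ congruent modulo $p_e$ to $0$ if $i$ is the smaller endpoint of $e$, and to $1$ if it is the larger one. A set of congruences $t\equiv b_i\pmod{m_i}$ has a common solution exactly when the corresponding vertices are independent.

For $t\in[J,2J]$ and a ceiling $C\ge2J$, take the neurons
\[
x_i^\pm=\frac{t-b_i\pm1/4}{m_i}+\frac12.
\]
Their input set is a segment and a scaled zone, and no clamping occurs. We have $y_i^+-y_i^-\in\{0,1\}$. This difference vanishes unless $t$ is within $\frac14$ of an integer congruent to $b_i$, and it equals $1$ at such an integer. So the maximum of $\sum_i(y_i^+-y_i^-)$ is the independence number.

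\medskip\noindent\textbf{Item 3.} Take a neuron $x_i\in[0,1]$ for each vertex of a graph. Then $y_i=1$ exactly when $x_i>\frac12$. Fill all positions of $a$, except the two of equal sign, with additional neurons fixed at $0$. Let $\alpha,\beta>0$ be the absolute values of those two entries.

If the entries are positive, impose $\alpha(x_i-\frac12)+\beta(x_j-\frac12)\le0$ for each edge $ij$. The set $\{i:y_i=1\}$ is then independent. Every independent set occurs: take $x_i$ slightly above $\frac12$ on it and $0$ elsewhere.

If the entries are negative, impose $\alpha(x_i-\frac12)+\beta(x_j-\frac12)\ge\frac12\min(\alpha,\beta)$. The set $\{i:y_i=0\}$ is then independent. Every independent set occurs: take $x_i=\frac12$ on it and $1$ elsewhere. In both cases, an exact bound on $\sum_iy_i$ gives the independence number.
\end{proof}

\section{Optimality on General Zonotopes}\label{app:zono}

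The proof goes through linear equations over the rationals. For these, Feige and Reichman~\cite{FR} proved an $n^{1-\gamma}$ gap under randomized reductions. Constant gaps with almost perfect completeness were proved in~\cite{FGKP,GR}. We need both features at once, with a deterministic reduction. We follow their strategy of combining sampled equations, starting from an encoding of label cover in the style of~\cite{ABSS}.

\subsection*{Definitions}

A \emph{label cover} instance is a bipartite graph whose edges $e=(u,v)$ carry partial maps $\pi_e$ on a label set, and positive weights summing to $1$. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. The value of the instance is the largest weight that one labelling satisfies. Logarithms are in base $2$. We use two published results.
\begin{description}
\item[(LC)] For every constant $\alpha>0$, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-\alpha}$, on instances whose size and number of labels are at most $\nu$~\cite[Corollary~1.4]{DS}.
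\item[(DISP)] There is an absolute constant $\kappa$ with the following property. For each fixed integer $h\ge2$ and each power of two $T\geq2$, one can list in time polynomial in $T$ a family of $T^h$ subsets of $\Z/T\Z$, each of size at most $(h\log T)^\kappa$, such that any $T^2$ entries of the list cover more than $3T/4$ elements.
\end{description}
Statement (DISP) follows from the explicit extractors of~\cite{GUV}, which extract half of the min-entropy with constant error and a seed of length logarithmic in the source length. Take source length $h\log T$, min-entropy $2\log T$, output length $\log T$ and error $1/8$. For each source string, list its outputs over all seeds.

\begin{proof}[Proof of Theorem~\ref{thm:zono}]
Decreasing $\gamma$ strengthens the claim, so assume that it is rational. Put $h=\lceil4/\gamma\rceil$. Take an instance of (LC) with $\alpha=\kappa+1$ and $\nu$ large.

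Replace each edge of weight $\omega$ by $\lfloor2\nu\omega\rfloor$ unweighted copies, which gives between $\nu$ and $2\nu$ edges. Then duplicate some copies once, so that the number of edges is a power of two. Value $1$ is preserved. In the negative case, the value is now at most $\delta=4(\log\nu)^{-\alpha}$.

\medskip\noindent\textbf{Step 1: Basic tests.}
Let $A\subseteq\R^d$, with $d\le\nu^2$, be the affine space defined by
\[
\sum_a\zeta_{u,a}=1\quad\text{for every vertex }u,\qquad
\sum_{a:\pi_e(a)=b}\zeta_{u,a}=\zeta_{v,b}\quad\text{for every }e=(u,v)\text{ and }b.
\]
In the positive case, $A$ contains the indicator vector $\zeta^*$ of a satisfying labelling. If $A$ is empty, we reject.

A \emph{test} is a set of coordinates, and $\zeta$ \emph{passes} it if it vanishes on that set. Let $\rho\in[2\delta,4\delta)$ be a power of $\frac12$. Embed the labels in a field $\mathbb F$ whose order is a power of two in $[\nu,2\nu)$. Fix $I\subseteq\mathbb F$ of size $\rho|\mathbb F|$. For each edge $(u,v)$ and each $(g,g')\in\mathbb F^2$, form the test
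\[
\{(u,a):ga+g'\in I\}.
\]
The number $T$ of these tests is a power of two, with $d\le T\le16\nu^3$. In the positive case, $\zeta^*$ fails a fraction $\rho$ of them.

In the negative case, fix $\zeta\in A$ and let $L_u=\{a:\zeta_{u,a}\ne0\}$, which is nonempty. For an edge $(u,v)$, each label in $L_v$ has a preimage in $L_u$. Labels chosen independently and uniformly from these lists therefore satisfy the edge with probability at least $1/|L_u|$. So the mean of $1/|L_u|$ over the edges is at most $\delta$, and at least half of the edges have $|L_u|\ge1/(2\delta)$.

For such an edge and uniform $(g,g')$, let $Y$ count the labels $a\in L_u$ with $ga+g'\in I$. Its mean is $\mu=\rho|L_u|\ge1$. Pairwise independence gives $\mathbb EY^2\le\mu^2+\mu$, so $\Pr(Y>0)\ge\mu^2/\mathbb EY^2\ge\frac12$. Thus $\zeta$ passes at most $3T/4$ basic tests.

\medskip\noindent\textbf{Step 2: Amplification.}
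Index the basic tests by $\Z/T\Z$. For each set $\Gamma$ from (DISP) and each shift $s\in\Z/T\Z$, take the union of the tests indexed by $\Gamma+s$. This gives tests $S_1,\dots,S_N$ with $N=T^{h+1}$.

In the positive case, average over the shift and apply a union bound. The fraction of these tests that $\zeta^*$ fails is at most $\rho(h\log T)^\kappa=o(1)$. In the negative case, (DISP) shows that any $\zeta\in A$ passes fewer than $T^2$ tests for each shift, and hence fewer than $T^3$ in total.

\medskip\noindent\textbf{Step 3: One equation per test.}
Number the coordinates $1,\dots,d$, and put
\[
g_i(\zeta)=\sum_{j\in S_i}(d+1)^{ij}\zeta_j\qquad(1\le i\le N).
\]
The coefficients have polynomial length. If $\zeta$ passes $S_i$, then $g_i(\zeta)=0$.

Suppose that $\zeta$ fails $S_i$ but $g_i(\zeta)=0$. Let $j$ index a term of largest absolute value. Some other term, of index $j'$, is at least $1/d$ times as large, so
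\[
1\le(d+1)^{i(j-j')}|\zeta_j/\zeta_{j'}|\le d.
\]
For fixed $\zeta$ and $j\ne j'$, this holds for at most one $i$. In the negative case, at most $T^3+d^2\le2T^3$ of the forms therefore vanish at any point of $A$.

\medskip\noindent\textbf{Step 4: The layer.}
By Gaussian elimination, parametrize $A$ affinely by a subset $\epsilon\in\R^{d'}$ of its coordinates. In the positive case, $\zeta^*$ corresponds to a point of $[-1,1]^{d'}$. Regard the $g_i$ as affine functions of $\epsilon$, and rescale them so that $|g_i|\le\frac14$ on this box.

Choose $0<\eta\le1/(4N)$ such that any subfamily satisfying $|g_i|\le\eta$ at a common point has a common zero in $\R^{d'}$. Such an $\eta$ can be computed in polynomial time. Indeed, if a subfamily has no common zero, then $1=\sum_i\theta_ig_i$ for some linearly independent members of it. Cramer's rule gives $\sum_i|\theta_i|\le2^p$, where $p$ is a fixed polynomial in the total encoding length of the forms. It then suffices that $\eta<2^{-p}$.

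With one more noise symbol $\epsilon_0$, define $n=2N$ neurons and their output by
\[
x_i^\pm=\tfrac12+g_i(\epsilon)\pm\eta\epsilon_0\in[0,1],\qquad c^\top y=\sum_i(y_i^+-y_i^-).
\]
The difference $y_i^+-y_i^-$ is either $0$ or $\operatorname{sign}\epsilon_0$. It is $0$ when $|g_i|>\eta$, and it is $\operatorname{sign}\epsilon_0$ when $g_i=0$. In the positive case, evaluating at $\zeta^*$ with $\epsilon_0=\pm1$ gives $W\ge(1-o(1))n$. In the negative case, Step~3 and the choice of $\eta$ give
\[
W\le4T^3\le T^4/2\le n^\gamma/2.
\]

The two neurons of a pair have the same interval $[l,u]\subseteq[0,1]$. On such an interval, the transformer of~\cite[Case~3]{DGP} either returns the same constant for both, or returns $y=x+\frac12\epsilon_{\mathrm{new}}$ for each. A pair thus contributes at most $2+4\eta$ to $W_0$. Hence $W\le W_0\le n+1$.

\medskip\noindent\textbf{Step 5: Decide the instance.}
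Suppose that some sound polynomial-time analysis violates the theorem. For all large $n$, it then returns a width below $(1-\gamma)W_0$ whenever $W_0\ge n/2$ and $W\le n^{\gamma-1}W_0$.

Accept the label cover instance if and only if $W_0\ge n/2$ and the returned width is at least $(1-\gamma)W_0$. For large $\nu$, a positive instance is accepted, by soundness and the inequalities $(1-o(1))n\le W\le W_0\le n+1$. A negative instance has either $W_0<n/2$ or $W\le n^\gamma/2\le n^{\gamma-1}W_0$, and is rejected in both cases. By (LC), this implies $\mathrm P=\mathrm{NP}$.
\end{proof}

\end{document}
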